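# Hierarchical Entity Resolution using a Nearest-Neighbor Tour

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Galhotra, Firmani, Saha and Srivastava reconstruct a hierarchy on $n$ records, with maximum degree $\alpha$, from triplet queries and noisy similarities. Their main theorem states query bounds of $O(n\min\{\alpha,\log n\})$ under low noise, $O(n\log n)$ under constant noise, and $O(n\alpha\log n)$ in general. We give a short analysis of all three regimes, using a simpler strategy and two applications of the Gaussian tail bound. The first bound improves to $2n$ and the third is unchanged. The second is false as stated, because every strategy needs $\Omega(n\alpha)$ queries under constant noise. We prove $O(n(\alpha+\log n))$ instead, which gives the stated bound for every degree at which it can hold. We also obtain $O(n\log n)$ for unbounded degree when branches are large.

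## 1 INTRODUCTION

A catalog is easier to search when its records are arranged by type and subtype. Consider a bookshop with five records: two calculus texts (1, 2), a geometry text (3), an algebra text (4) and a cookbook (5). Its hierarchy groups 1 with 2 and places this group beside 3 and 4 under mathematics. An expert who is shown 1, 2 and 3 can say that 3 is the odd one out. Such *triplet queries* are reliable but costly. Similarities computed from the titles are cheap but noisy, and the aim is to use them to save queries.

**Hierarchical ER.** Galhotra et al. [7] study this task as part of hierarchical entity resolution (ER). In their model, similarities are independent normal variables with variance $\sigma^2$, whose means grow by at least $\mu$ per level of the hierarchy. Their main result [7, Theorem 7.3] states that their Algorithm 8 constructs the hierarchy in

- **(S1)** $O(n\min\{\alpha,\log n\})$ queries if $\sigma^2<\mu^2/(10\log n)$;
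- **(S2)** $O(n\log n)$ queries if $\sigma^2<\mu^2/10$;
- **(S3)** $O(n\alpha\log n)$ queries otherwise.

The printed theorem has $\mu$ in place of $\mu^2$. We use $\mu^2$, as its supporting Lemma 7.2 does. With $\mu$, even (S1) is false (Corollary 6.8).

**Limitations of the existing analysis.** The argument in [7] first recovers a hierarchy from similarities alone. This takes two partitioning routines, three rounds of voting and twelve claims. Its constant-noise part assumes balanced binary splits into large branches and treats higher degrees informally. The theorem carries none of these restrictions.

**Our contributions.** We use similarities only to order the work, and leave every structural decision to the oracle. The resulting strategy, `TourInsert`, is analyzed in three short lemmas.

- We prove (S1) with fewer than $2n$ queries, (S2) for $\alpha=O(\log n)$, and (S3). No balance or depth assumption is needed (Theorem 6.5).
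- We show that the theorem cannot be proved in full. For every larger order of $\alpha$, (S2) fails for all strategies, including Algorithm 8 (Corollary 6.8).
- A separate exhaustive search gives (S2) for any degree under a large-branch hypothesis of the kind used in [7, Lemma 7.2] (Theorem 6.6).

Our upper bounds concern the model of [7], but not Algorithm 8 verbatim, some of whose steps are specified only informally. `TourInsert` keeps its outline and removes its calibration, benefit and merging steps.

**Outline.** Section 2 defines the problem and Section 3 explains the approach. Sections 4 and 5 give the strategy, Section 6 states its guarantees, and Section 7 credits earlier work. Complete proofs are in Appendix A.

## 2 PROBLEM DEFINITION

Let $V$ be a set of $n\ge3$ records. A *hierarchy* is a rooted tree whose leaves are the records and whose internal nodes have at least two children. We identify each node with the set of records below it. The ground truth is $H^*$, and $\alpha$ is the largest number of children of any of its nodes. We write lca for lowest common ancestor and $\log$ for the natural logarithm.

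*Definition 2.1 (Triplet Oracle).* The query $q_t(x,y,z)$ returns one of its three records if some node of $H^*$ contains the other two but not that one. Otherwise it returns $\phi$.

*Example 2.2.* In the bookshop, $q_t(1,2,3)=3$ and $q_t(1,3,4)=\phi$.

For $P\subseteq V$, the nonempty sets $u\cap P$ with $u\in H^*$ form the *induced hierarchy* $H^*[P]$. Its degree is at most $\alpha$. We give every hierarchy one extra edge above its root, called the *stem*.

*Definition 2.3 (Position).* For $v\notin P$, the hierarchy $H^*[P\cup\{v\}]$ arises from $H^*[P]$ by *attaching* $v$ either to an internal node or to a new node that subdivides an edge, possibly the stem. That internal node or edge is the *position* of $v$.

**Problem statement.** We are given the oracle and a similarity $s(x,y)$ for each pair of records, and must find $H^*$ with few queries. As in the progressive setting of [7], a strategy may report a hierarchy before it halts. It *constructs $H^*$ in $Q$ queries* if it reports $H^*$ after at most $Q$ queries and reports nothing different later.

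Constructing $H^*$ can be much cheaper than certifying it. For a star, the answers determine the tree only after every pair has appeared in a query. We bound both costs.

## 3 OVERVIEW

**Initialization.** We repeatedly move from the current record to the most similar unvisited one. Under low noise, this tour exhausts each subtree before leaving it. Given such an order, two queries per record suffice on average.

**Oracle strategy.** We then insert the records again, checking each proposed position and using binary search on the tree when the check fails. The costly part of that search is choosing among the children of a node. If the correct child has logarithmically many records, average similarity identifies it. If it has fewer, we may scan all the children, but the search is then confined to a subtree of logarithmic size. So each record pays for a large degree only a constant number of times.

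## 4 INITIALIZATION

Algorithm 1 builds a candidate hierarchy $\bar H$. It chooses the next record by similarity (line 3) and places it by climbing from the previous record (lines 4–9). Ties are broken by a fixed order on $V$.

**Algorithm 1** `candidate_hierarchy`

```
 1: v_1 ← first record;  H̄ ← the single leaf v_1
 2: for i = 1, ..., n−1 do
 3:    v_{i+1} ← the unvisited record most similar to v_i
 4:    c ← the leaf v_i
 5:    while c has a parent u in H̄ do
 6:       o ← q_t(v_{i+1}, v_i, x) for some x ∈ u \ c
 7:       if o ≠ v_{i+1} then break
 8:       c ← u
 9:    attach v_{i+1} at u if the loop broke with o = φ,
       and on the edge above c otherwise
10: return H̄
```

*Example 4.1.* Suppose the bookshop tour is 3, 1, 2, 4, 5. Record 1 goes on the stem. The answer $q_t(2,1,3)=3$ puts 2 on the edge above 1. Record 4 climbs past $\{1,2\}$ and joins its parent, and record 5 climbs to the stem. Four queries are used.

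## 5 ORACLE STRATEGY

### 5.1 Auxiliary Methods

Both methods work on $H=H^*[P]$ and a record $v\notin P$. Let $m=\lceil2\log n\rceil$. A node of $H$ is *large* if it has at least $m$ records, and *small* otherwise. For disjoint sets $A$ and $B$, let $s(A,B)$ be the average similarity between them.

**Probe.** Algorithm 2 finds the direction from an internal node $u$ to the position of $v$. Similarities affect only which child is tried first.

**Algorithm 2** `Probe(v, u)`

```
1: list the children c_1, ..., c_k of u, where c_1 maximizes s(v, c)
   over the large children c (any order if none is large)
2: choose a record x_j in each c_j
3: for j = 2, ..., k do
4:    o ← q_t(v, x_1, x_j)
5:    if o = v   then return the edge above u
6:    if o = x_j then return the edge above c_1
7:    if o = x_1 then return the edge above c_j
8: return u
```

**Search.** Let $S$ be the set of internal nodes of $H$. If $S$ is empty, return the stem. Otherwise probe a *centroid* $u$ of $S$, that is, a node whose removal leaves components of size at most $|S|/2$. Every tree has one. If the probe returns an edge $uu'$ with $u'\in S$, repeat on the component of $S\setminus\{u\}$ containing $u'$. In all other cases, return the result of the probe.

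### 5.2 The `TourInsert` algorithm

To *confirm* a proposed position $\pi$, probe $\pi$ if it is a node, or probe its internal endpoints if it is an edge. Confirmation succeeds if all these probes, of which there are at most two, return $\pi$.

**Algorithm 3** `TourInsert`

```
1: H̄ ← candidate_hierarchy();  report H̄
2: P ← {first record};  H ← that single leaf
3: for each other record v, in a fixed order independent of s, do
4:    if H = H̄[P] and the position of v according to H̄ is confirmed
5:       then attach v there
6:       else attach v at the position returned by Search
7:    P ← P ∪ {v}
8: report H
```

The strategy runs in polynomial time and needs no knowledge of $\alpha$, $\sigma$ or the means.

## 6 THEORETICAL ANALYSIS

We first state the upper bounds and then show why (S2) needs a restriction. The noise model is that of [7, Definition 7.1].

*Definition 6.1 (Processing Error).* The similarities of unordered pairs are independent. If $\mathrm{lca}(x,y)$ has depth $d$ in $H^*$, then $s(x,y)\sim N(\mu_d,\sigma^2)$. The means satisfy $\mu_{d+1}-\mu_d\ge\mu>0$.

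### 6.1 Query Complexity

**Initialization.** The tour alone handles low noise.

**Lemma 6.2.** *Algorithm 1 always asks fewer than $2n$ queries. It returns $H^*$ with probability at least $1-n^2e^{-\mu^2/(4\sigma^2)}$.*

**Insertion.** Similarities affect the cost of an insertion but never its result.

**Lemma 6.3.** *Confirmation succeeds exactly for the true position. `Search` returns the true position after at most $1+\log_2n$ probes.*

**Lemma 6.4.** *If $\sigma^2\le\mu^2/10$, then with probability at least $1-n^{-3}$ every call to `Search` in Algorithm 3 asks at most $1+\log_2n+\alpha+m$ queries.*

These lemmas give the main result.

**Theorem 6.5.** *`TourInsert` always halts with $H^*$. Moreover:*

- *(a) If $\sigma^2\le\mu^2/(10\log n)$, then with probability at least $1-n^{-1/2}$ it constructs $H^*$ in fewer than $2n$ queries and halts after $O(n\alpha)$ queries.*
- *(b) If $\sigma^2\le\mu^2/10$, then with probability at least $1-n^{-3}$ it halts after $O(n(\alpha+\log n))$ queries.*
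- *(c) For arbitrary similarities, it halts after $O(n\alpha\log n)$ queries.*

Theorem 7.3 of [7] specifies neither a failure probability nor a base for the logarithm. If the hypothesis of (a) is read in base 2, Lemma 6.2 gives failure probability below $1/n$, the value used in the appendix of [7].

**Large branches.** Let $M=\lceil80\log n\rceil$. Call a node of $H^*$ *heavy* if it has at least $M$ records, and *light* otherwise. Let $\beta$ be the largest number of light children of a heavy node. The next result is an extension, and Theorem 6.5 does not depend on it.

**Theorem 6.6.** *If $\sigma^2\le\mu^2/10$, an exponential-time strategy that knows no model parameters outputs $H^*$ after $O(n(\beta+\log n))$ queries with probability $1-O(n^{-2})$.*

In particular, (S2) holds for any degree if every node has at most $O(\log n)$ branches with fewer than $M$ records.

### 6.2 Hardness

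A node with two records changes just one similarity, so under constant noise it can hide among many siblings.

**Theorem 6.7.** *Let $3\le\alpha\le n$, $\sigma>0$ and $\mu_d=d\mu$. Suppose a possibly randomized strategy constructs each hierarchy of degree at most $\alpha$ in $Q$ queries with probability at least $p$. Then*
$$3Q+1\ \ge\ \tfrac14\,p^2\,e^{-\mu^2/\sigma^2}\,n(\alpha-1).$$

**Corollary 6.8.** *For fixed positive $\mu$, $\sigma$ and $p$, every strategy needs $\Omega(n\alpha)$ queries. Thus (S2) can hold for all hierarchies of degree at most $\alpha$ only if $\alpha=O(\log n)$, whether its threshold is $\mu^2/10$ or $\mu/10$. With the printed threshold $\mu/(10\log n)$, (S1) is also false.*

## 7 RELATED WORK

**Hierarchy construction from triplets.** Insertion by binary search on a tree goes back to Pearl and Tarsi [12] and to Kannan, Lawler and Warnow [9]; see also [5]. Without similarities, Brodal et al. [3] give matching bounds of order $n\alpha\log_\alpha n$. Lemma 6.3 and Theorem 6.5(c) are therefore standard, and we prove them only for completeness. `Probe` and `Search` are versions of `IdentifyBranch` and `FindSibling` in [7]. The plan of trying a candidate position first also comes from [7].

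**Oracles with side information.** The closest precedent for Lemma 6.4 is the work of Mazumdar and Saha [11] on flat clustering, which relies on similarities once a cluster has logarithmic size. Their lower bound finds a rarely queried alternative and changes measure. Theorem 6.7 follows the same plan.

**Recovery from similarities.** Noisy hierarchical similarity matrices were studied in [2, 8]. For balanced binary hierarchies, [8] shows that single linkage succeeds with probability $1-\eta$ when $\mu^2/\sigma^2\ge16\log(n/\eta)$. That does not reach the constant 10 in (S1). The tour does, because it needs only $n^2$ comparisons to come out correctly. Exhaustive search for flat clusters of logarithmic size appears in [4, 10], and removal of large clusters one at a time in [1]. Theorem 6.6 adapts these ideas.

**Trees from orderings.** Zhu and Stuetzle [13] read a single-linkage dendrogram off a different greedy traversal, that of Prim's algorithm. The climb in Algorithm 1 and its amortized count are the linear-time construction of Cartesian trees [6], with triplet queries in place of comparisons.

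## 8 CONCLUSION

A nearest-neighbor tour and a binary search that tries the most similar large child first give the low-noise and worst-case bounds of [7]. They also give the constant-noise bound for exactly those degrees at which it can hold. We leave open whether the large-branch extension can be achieved in polynomial time.

## A THEORETICAL ANALYSIS

We use the standard tail bound: if $Z$ is normal with mean at least $a>0$ and variance at most $\tau^2$, then
$$\Pr[Z\le0]\le e^{-a^2/(2\tau^2)}.\tag{1}$$
When $\sigma=0$, the failure events in Sections A.1 and A.2 are empty.

### A.1 Query Complexity

**Proof of Lemma 6.2.** *Cost.* Each query either ends the climb for a record or passes an internal node. A passed node is not an ancestor of the new record. Every ancestor of a new record is either newly created or an ancestor of the previous record, so a passed node is never visited again. There are $n-1$ climbs and at most $n-1$ internal nodes, giving fewer than $2n$ queries.

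*The tour.* Call step $i$ *good* if $v_{i+1}$ has the deepest lca with $v_i$ among the unvisited records. Condition on $v_1,\dots,v_i$. This prefix is determined by the similarities of pairs that meet $\{v_1,\dots,v_{i-1}\}$. Hence the values $s(v_i,x)$, for unvisited $x$, remain independent with their original laws.

Fix an unvisited $y$ with deepest lca. For each $x$ with a shallower lca, $s(v_i,y)-s(v_i,x)$ has mean at least $\mu$ and variance $2\sigma^2$. By (1), $x$ is chosen with probability at most $e^{-\mu^2/(4\sigma^2)}$. A union bound over $i$ and $x$ shows that all steps are good with the stated probability.

*The tree.* If all steps are good, the tour never leaves a node of $H^*$ before exhausting it. Every node is therefore an interval of the tour. Assume inductively that $\bar H=H^*[\{v_1,\dots,v_i\}]$. The parent of $v_{i+1}$ in $H^*[\{v_1,\dots,v_{i+1}\}]$ contains an earlier record, so it contains $v_i$. Thus the position of $v_{i+1}$ lies on the path from $v_i$ up through the stem. The query at $u$ returns $v_{i+1}$, $\phi$ or $x$ according as this position is above, at or below $u$. So line 9 attaches $v_{i+1}$ correctly. □

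**Proof of Lemma 6.3.** By Definition 2.1, the query $q_t(v,x_1,x_j)$ returns $v$, $x_j$ or $x_1$ exactly when the direction from $u$ to the position is the edge above $u$, $c_1$ or $c_j$, respectively. So a probe returns $u$ if the position is $u$, and otherwise returns the edge at $u$ that leads toward the position. An edge is the position exactly when all its internal endpoints point to it. This proves the claim about confirmation.

Throughout `Search`, $S$ is connected, and the position is a node of $S$ or an edge with an endpoint in $S$. Passing to the indicated component preserves both properties. If a probe returns $uu'$ with $u'\notin S$, then no node of $S$ lies beyond that edge, so the edge itself is the position. Each repetition at least halves $|S|$. □

**Proof of Lemma 6.4.** The insertion order is fixed, so by Lemma 6.3 the hierarchy $H$ into which $v$ is inserted does not depend on $s$.

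Suppose the position of $v$ lies toward a large child $c$ of a node $u$, and let $c'$ be another large child of $u$. In $H^*$, every record of $c$ has a deeper lca with $v$ than every record of $c'$. Hence $s(v,c)-s(v,c')$ has mean at least $\mu$ and variance at most $2\sigma^2/m$. By (1), it is nonpositive with probability at most
$$e^{-m\mu^2/(4\sigma^2)}\le n^{-5}.$$
The pair $(v,c')$ determines $u$ and $c$. There are fewer than $n^2$ such pairs, since a hierarchy on $i$ records has fewer than $2i$ nodes. So with probability at least $1-n^{-3}$, the correct child is tried first whenever it is large.

On this event, a probe at $u$ asks more than one query only if the position is $u$ or lies toward a small child of $u$. All such nodes are on the path from the root to the position. The highest costs fewer than $\alpha$ queries, and the others lie in the subtree of one small child. A node with $k$ children costs at most $k-1$, and the sum of $k-1$ over the internal nodes of that subtree is less than $m$. Since `Search` probes no node twice, it asks at most $(1+\log_2n)+\alpha+m$ queries. □

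**Proof of Theorem 6.5.** By Lemma 6.3, every insertion is correct and uses at most $3+\log_2n$ probes, each with fewer than $\alpha$ queries. Initialization adds fewer than $2n$ queries. This proves (c). Bounding the searches by Lemma 6.4 instead proves (b).

Under the hypothesis of (a), Lemma 6.2 gives $\bar H=H^*$ except with probability $n^2\cdot n^{-5/2}=n^{-1/2}$. The first report is then correct, and every insertion is confirmed by at most two probes. □

### A.2 Extension to large branches

We find the heavy nodes without queries and complete the tree with `Search`. We may assume $n\ge M$. For a node $X$ of depth $d$, write $\lambda_X=\mu_d$. Define
$$\kappa(S)=\min_{\emptyset\ne A\subsetneq S}s(A,S\setminus A),\qquad \delta^2=\min_{y\ne z}\frac1{n-2}\sum_{x\ne y,z}\bigl(s(y,x)-s(z,x)\bigr)^2,\quad\delta\ge0 .$$

**Claim 1.** *With probability $1-O(n^{-2})$, we have $\sigma\le\delta\le2\sigma$, and every heavy node $X$ satisfies:*

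- *(i) $\kappa(X)\ge\lambda_X-\sigma/2$;*
- *(ii) $\kappa(S)\le\lambda_X+\sigma/2$ for every $S\subseteq X$ with $|S|\ge M$ that meets at least two children of $X$ and is at least as large as each child it meets.*

**Proof.** Each sum in the definition of $\delta$, divided by $2\sigma^2$, is a noncentral chi-square variable with $k=n-2$ degrees of freedom. It stochastically dominates $\chi_k^2$, and has exactly that law when $y,z$ are sibling leaves. Such leaves exist. The standard bound $\Pr[\chi_k^2\notin[k/2,2k]]=e^{-\Omega(k)}$ and a union bound give the assertion about $\delta$.

By (1), an average of at least $bM/2$ distinct similarities deviates from its mean by more than $\sigma/2$, in a given direction, with probability at most $e^{-bM/16}\le n^{-5b}$.

For (i), a split of $X$ whose smaller side has $b$ records is crossed by at least $bM/2$ pairs, each with mean at least $\lambda_X$. There are at most $n^{b+1}$ choices of $X$ and such a split.

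For (ii), let $c$ be a child of $X$ maximizing $|S\cap c|$, and put $b=|S\setminus c|\ge1$. Every record of $S$ has at least $b$ partners in $S$ that lie in other children. This gives at least $bM/2$ cross pairs, each with mean $\lambda_X$. Their average is a weighted average of the values $s(S\cap c',S\setminus c')$ over the children $c'$ meeting $S$, so it is at least $\kappa(S)$. Since $|S|\ge|c|$, we have $|c\setminus S|\le b$. Choosing $c$, $S\setminus c$ and $c\setminus S$ shows that there are at most $2n^{2b+1}$ pairs $(X,S)$ for each $b$.

So (i) or (ii) fails with probability at most $\sum_{b\ge1}3n^{2b+1-5b}=O(n^{-2})$. □

**Proof of Theorem 6.6.** Assume the conclusions of Claim 1 and start with $X=V$. Given a heavy node $X$, set $t=\kappa(X)+\delta$ and $Y=X$. Say that $S\subseteq Y$ *qualifies* if $|S|\ge M$ and $\kappa(S)>t$. While some set qualifies, remove a largest one from $Y$ and recurse on it.

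We show that the removed sets are exactly the heavy children of $X$. Both (i) and (ii) apply to $X$ itself, so
$$\lambda_X+\sigma/2\le t\le\lambda_X+5\sigma/2 .$$
Suppose inductively that $Y$ is a union of children. Every heavy child $c\subseteq Y$ qualifies, because $\mu>3\sigma$ and (i) give $\kappa(c)\ge\lambda_X+\mu-\sigma/2>t$. A largest qualifying set is therefore at least as large as every child in $Y$, heavy or light. By (ii) it meets only one child, and hence equals that child.

When the removals end, $Y$ is the union of the light children of $X$. If $Y$ is nonempty, let $R$ consist of $Y$ and one record from a heavy child of $X$, if there is one. Build $H^*[R]$ by repeated `Search`. This reveals the light children and their subtrees.

The root of $H^*[R]$ has at most $\beta+1$ branches, each with fewer than $M$ records. In any insertion, only probes on the path from the root to the position can cost more than one query, and together they cost at most $\beta+M$. Each insertion thus costs $O(\beta+\log n)$. The final sets $Y$ are disjoint and $|R|\le2|Y|$, so there are at most $2n$ insertions. □

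### A.3 Hardness

**Proof of Theorem 6.7.** Stop the strategy before query $Q+1$ and take its last report as its output. Form $\lfloor n/\alpha\rfloor\ge n/(2\alpha)$ disjoint stars with $\alpha$ leaves each. Join them and any remaining records by a binary tree, and call the result $H_0$. There are $N\ge n(\alpha-1)/4$ pairs $e$ that lie within a star.

Let $H_e$ be $H_0$ with $e$ added as a node. It has degree at most $\alpha$. Only queries containing both records of $e$ distinguish $H_e$ from $H_0$. Only the similarity of $e$ changes its law, and its mean rises by $\mu$.

Let $\Pr_0$ and $\Pr_e$ be the joint laws of the similarities and the strategy's coins under $H_0$ and $H_e$. Let $A_e$ be the set of outcomes on which the strategy, *when answered according to $H_0$*, asks a query containing $e$ or outputs $H_e$. Each outcome lies in at most $3Q+1$ of these sets. So some $e$ has $\Pr_0[A_e]\le(3Q+1)/N$.

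Outside $A_e$, the run with answers from $H_e$ is identical to the run with answers from $H_0$, and does not output $H_e$. Hence $p\le\Pr_e[A_e]$. The likelihood ratio of $\Pr_e$ to $\Pr_0$ is $L=\exp(Z\mu/\sigma-\mu^2/(2\sigma^2))$, where $Z$ is standard normal under $\Pr_0$. Thus $\mathbb E_0[L^2]=e^{\mu^2/\sigma^2}$, and Cauchy–Schwarz gives
$$p^2\le\bigl(\mathbb E_0[L\,\mathbf 1_{A_e}]\bigr)^2\le e^{\mu^2/\sigma^2}\,\frac{3Q+1}{N}.\qquad\square$$

**Proof of Corollary 6.8.** The first assertion is immediate from Theorem 6.7. The values $\mu=1/2$ and $\sigma^2=\mu^2/20$ satisfy both versions of the threshold in (S2). For the last assertion, take $\alpha=n$, $\mu=1/40$ and $\sigma^2=\mu/(20\log n)$. Then $e^{-\mu^2/\sigma^2}=n^{-1/2}$, so $Q=\Omega(n^{3/2})$. □
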